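# Process graphs on finite records: what is left when the lags are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The process graph of a structural vector autoregressive (SVAR) process records which processes drive which and omits the lags. Given the whole spectral density, it supports both causal discovery and the identification of causal effects. In this work, we determine what it says about a finite record. For every record length, the laws generated by a process graph form exactly a sum of block Toeplitz cones, one for each maximal set of observed processes with a common ancestor. Two process graphs therefore have the same finite-record laws if and only if these sets agree. In particular, a directed chain reproduces the records of every SVAR process. The imitating processes have order linear in the record length, and their coefficients, impulse responses and spectra stay uniformly bounded. Their causal effects within the record can also be prescribed at will. Finally, we show that identification by white-noise instruments survives, and we characterise the links that it recovers.

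## 1. Introduction

A structural causal model describes a system by a directed graph and one equation per vertex. For time series, the standard linear instance is the *structural vector autoregressive (SVAR)* process. Its *time series graph* has a vertex for every process at every time. Its *process graph* keeps one vertex per process and drops the lags.

Reiter, Gerhardus, Wahl and Runge [13] showed that an SVAR process is itself a linear causal model on its process graph, with filters in place of coefficients. They derived path- and trek-rules for this model. In [14] they showed that the spectral density generically reveals separation statements about the process graph and identifies many confounded effects. The attraction of this theory is that a scientist who knows the process graph need not know the lags.

**Finite records.** The spectral density involves all autocovariances. A Gaussian record of $n+1$ consecutive observations involves only those up to lag $n$, however many independent records one collects. The estimation theory in [15] and the identification results in [7] work with a fixed finite lag structure. The **main goal** of this work is to find out what the process graph *alone* implies about a finite record.

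Several related facts are known.

- The part of a time series outside a window can confound the part inside it. Gerhardus [5] describes the resulting independence structure for a given time series graph.
- With unrestricted lags, long-run quantities such as sums of coefficients cannot be estimated uniformly [11, 18].
- Conditional independence is untestable in nonparametric models [17] and in infinite-dimensional Gaussian models [10]. A nonparametric time series version is given in [3].
- Sums of positive semidefinite cones describe the covariances of static models with independent latent causes [8]. Common ancestors can also be detected by entropy inequalities [19].
- For VAR(1) processes observed at a single time, Liu [9] distinguishes graphs by means of the descendant sets of source components, see also [12].
- Autocovariances can be extended under an *undirected* graphical constraint, in which case one matches the entries on the diagonal and on the edges [2].

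None of these results determines which laws a directed process graph can generate on a finite record. The difficulty is that a link carries a single scalar filter, while the autocovariances of all pairs of processes have to be matched. Our contributions are the following.

1. Theorem 1 shows that the remote past of a process can imitate an essentially *arbitrary* stationary confounder of its descendants. The imitation is exact and leaves all causal effects within the record unchanged. It does not become ill-conditioned as the record grows (Section 4.1).
2. Theorem 2 gives the exact finite-record model of every process graph, with cycles and latent processes allowed, and classifies process graphs accordingly (Section 4.2). Proposition 1 shows that the phenomenon persists under arbitrarily weak coupling.
3. Theorem 3 characterises the direct effects that finite records determine. Adjustment and front-door arguments fail, already for lag-one coefficients, whereas white-noise instruments work (Section 5.1).
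4. Proposition 2 gives a sharp interval for a lag-one effect when the noise variances are bounded below (Section 5.2).

Section 2 illustrates the results and Section 3 fixes notation. Sections 4 and 5 contain the results, and Section 6 lists open questions. The longer proofs are in the Appendix.

## 2. Illustration of main results

Fix $n$ and suppose that we observe the times $0,\dots,n$.

**Reversing a link.** On the process graph $X\to Y$, take $N=n+2$ and $|a|,|b|<1$, and let
$$X(t)=aX(t-N)+\eta_X(t),\qquad Y(t)=bX(t-N+1)+\eta_Y(t),$$
with noise variances $1-a^2$ and $1-b^2$. Within the record, both processes are white with variance one. The only other non-zero covariance is $\mathrm{Cov}(X(t),Y(t-1))=ab$. This is exactly the law of a first-order process on $Y\to X$.

**Turning a chain into a collider.** On $X\to M\to Y$, take $N=n+1$ and
$$\begin{aligned}X(t)&=\tfrac38X(t-N)-\tfrac18X(t-2N)+\eta_X(t),\\ M(t)&=X(t-N)+\eta_M(t),\\ Y(t)&=M(t-N)+\eta_Y(t),\end{aligned}$$
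with noise variances $7/8,1,1$. The autocovariances of $X$ at lags $0,N,2N$ are $1,1/3,0$. Hence the record consists of independent vectors with $\mathrm{Cov}(X,M)=\mathrm{Cov}(M,Y)=1/3$ and $\mathrm{Cov}(X,Y)=0$. This is the law of a contemporaneous collider $X\to M\leftarrow Y$.

In both examples the coefficients do not depend on $n$, and only the lags do. The target laws, however, are very special. We will show that the chain can imitate every SVAR process on three components. The table compares our findings with what is known for the whole spectral density.

| | Whole spectral density [13, 14] | Finite record, unknown lags |
|---|---|---|
| Visible structure | $d$- and $t$-separation | which sets have a common ancestor |
| Adjustment, front-door | identify effects | do not determine effects |
| Instruments | identify effects | do so if known to be white noise |

## 3. Preliminaries

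*3.1. Graphical notions.* A process graph is a finite directed graph $G=(\mathbf V,D)$ without self-edges. Cycles are allowed. As in [13], the vertices $\mathbf V=\mathbf O\cup\mathbf L$ are observed or latent, and no link points from $\mathbf O$ to $\mathbf L$.

We also fix a set $\mathbf I\subseteq\mathbf O$ of *inputs*. These are parentless processes that are known to be white noise, such as treatments randomised afresh at every time. The setting of [13] is $\mathbf I=\emptyset$.

**Definition 1 (Range).** The *range* $\mathrm{Rg}(V)$ of $V\in\mathbf V$ is the set of its descendants in $\mathbf O\setminus\mathbf I$. Every vertex counts as its own descendant.

For $A\subseteq\mathbf O$, let $\mathrm{PSD}(A)$ be the cone of Hermitian positive semidefinite $\mathbf O\times\mathbf O$ matrices that vanish outside $A\times A$. Let $\mathrm{PD}(A)$ consist of those whose $A\times A$ block is positive definite. We put
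$$\mathcal K=\sum_{V\in\mathbf V}\mathrm{PSD}(\mathrm{Rg}(V)).$$
Its real span $\mathcal E$ consists of the Hermitian matrices that vanish at $(W,W')$ unless some range contains both $W$ and $W'$.

Let $J$ be the diagonal projection onto $\mathbf O\setminus\mathbf I$. The interior of $\mathcal K$ in $\mathcal E$ is
$$\mathcal K^\circ=\sum_V\mathrm{PD}(\mathrm{Rg}(V))=\{Z: Z-\epsilon J\in\mathcal K\text{ for some }\epsilon>0\}.\tag{1}$$
The first equality holds because relative interiors of convex sets add [16, Corollary 6.6.2]. It gives $J\in\mathcal K^\circ$, which implies the second.

*3.2. Filters.* Let $\mathbb T$ be the unit circle. We write $\mathcal W_1$ and $\mathcal W_2$ for the algebras of functions on $\mathbb T$ and $\mathbb T^2$ with real, absolutely summable Fourier coefficients. The same symbols are used for matrix-valued functions. The norm $\|u\|$ is the sum of the absolute values of all coefficients of all entries, and it is submultiplicative.

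By the Wiener–Lévy theorem, these algebras contain the inverse of every pointwise invertible element, as well as the square root and logarithm of every positive element. The map $\Pi_n$ truncates $\sum_k u_kz^k$ to $|k|\le n$. A star denotes the conjugate transpose.

*3.3. Structural vector autoregressive processes.* An SVAR process on $G$ of order $p$ satisfies
$$\mathbb X_W(t)=\sum_{V}\sum_{k=0}^p\phi_{V,W}(k)\,\mathbb X_V(t-k)+\eta_W(t).$$
The $\eta_W(t)$ are independent centred Gaussian variables with variances $w_W>0$. We require $\phi_{W,W}(0)=0$, and $\phi_{V,W}=0$ for $V\ne W$ unless $V\to W$. Put $\Phi(z)=\sum_k\phi(k)z^k$ and $a_W=1-\Phi_{W,W}$.

Following [13], the *transfer function* $H$, the *direct effect-filters* $\Lambda$ and the *internal spectra* $\Omega$ are given by $H_{W,W}=0$ and
$$H_{V,W}(z)=\frac{\Phi_{V,W}(z)}{a_W(z)}=\sum_{k\ge0}\Lambda_{V,W}(k)z^k\quad(V\neq W),\qquad \Omega_W=\frac{w_W}{|a_W|^2}.$$
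The controlled causal effect filters of [13] are sums of convolutions of direct effect-filters. Their values up to lag $n$ therefore depend only on $\Lambda(0),\dots,\Lambda(n)$.

**Definition 2 (Admissible and regular processes).** An SVAR process is *admissible* if

- no $a_W$ has a zero in the closed unit disc, and $a_W=1$ for $W\in\mathbf I$;
- $H(z)$ has spectral radius less than one for all $z\in\mathbb T$;
- its contemporaneous links form no cycle.

It is *$K$-regular* if, in addition, $\|\Phi\|$, $\|(I-\Phi)^{-1}\|$ and all $w_V^{\pm1}$ are at most $K$.

The second condition says that the series $\sum_k\Lambda^k$ of [13] converges in $\ell^1$. The first relaxes the sufficient condition $\sum_k|\phi_{W,W}(k)|<1$ used there. We return to that stricter condition in Proposition 1.

The bound on the spectral radius extends from $\mathbb T$ to the closed disc. Indeed, by compactness some power of $H$ has operator norm less than one on $\mathbb T$, and the maximum principle applies. Since $I-\Phi=(I-H)\,\mathrm{diag}(a)$, admissible processes are stable. Their observed spectral density is
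$$S(z)=\sum_{k\in\mathbb Z}C(k)z^k=\sum_{V\in\mathbf V}\Omega_V\,p_Vp_V^*,\qquad p_V=\big((I-H)^{-1}_{V,W}\big)_{W\in\mathbf O},\tag{2}$$
where $C$ is the autocovariance sequence and $p_V$ is a column vector.

The *$n$-record* is $(\mathbb X_{\mathbf O}(0),\dots,\mathbb X_{\mathbf O}(n))$. Knowing its law is the same as knowing $\Pi_nS$.

**Lemma 1.** *For every admissible process, $S^{\mathrm{res}}=\sum_{V\notin\mathbf I}\Omega_Vp_Vp_V^*$ takes its values in $\mathcal K^\circ$.*

*Proof.* The values lie in $\mathcal K$. Suppose that $S^{\mathrm{res}}(z)$ is a boundary point. Then there is a non-zero $Z\in\mathcal E$ with $\mathrm{tr}(Z\,\cdot)\ge0$ on $\mathcal K$ and $\mathrm{tr}(ZS^{\mathrm{res}}(z))=0$. So the block of $Z$ on each range is positive semidefinite, and $p_W^*Zp_W=0$ for all $W\notin\mathbf I$.

Fix $V$. The vectors $p_W$ with $W\in\mathrm{Rg}(V)$ are supported on $\mathrm{Rg}(V)$. They are linearly independent, because they are rows of $(I-H)^{-1}$ whose latent entries vanish. Hence they span $\mathbb C^{\mathrm{Rg}(V)}$, and the block of $Z$ on $\mathrm{Rg}(V)$ is zero. As $V$ was arbitrary, $Z=0$, a contradiction. ∎

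## 4. The finite-record model of a process graph

*4.1. The remote past as a latent process.* Suppose we add to an SVAR process independent stationary disturbances, one for each range. This adds a $\mathcal K$-valued function to its spectral density. Our main theorem says that long lags on the original graph can produce the same record.

**Theorem 1 (Imitation of confounding).** *Let $\mathbb X^0$ be an admissible process on $G$, with spectral density $S^0$, effect-filters $\Lambda^0$ and noise variances $w^0$. Let $\Delta\in\mathcal W_1$ take its values in $\mathcal K^\circ$. Then there is a constant $K$ such that, for every $n\ge1$, some admissible process $\mathbb X^n$ on $G$ satisfies:*

*(a) $\Pi_nS^n=\Pi_n(S^0+\Delta)$;*

*(b) $\Lambda^n(k)=\Lambda^0(k)$ for all $k\le n$, and $w^n_V\ge w^0_V$ for all $V$;*

*(c) $\mathbb X^n$ is $K$-regular and has order at most $Kn$.*

The proof is given in Appendices A and B. It borrows the idea of a fast variable from homogenisation theory [1]. We let $\zeta$ stand for a delay of $4n$ steps, so that the record essentially sees only averages over $\zeta$. On a few short arcs of $\zeta$ we tune the links so that a process reaches its descendants in prescribed proportions. We then place a prescribed amount of power on each arc. A fixed-point argument removes the remaining errors.

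*4.2. Equivalence of process graphs.* In this subsection $\mathbf I=\emptyset$. Let $\mathcal M_n(G)$ be the set of covariance matrices of $n$-records of admissible processes on $G$. Let $\mathcal T_n(A)$ be the set of real positive definite block Toeplitz matrices for the components $A$ at times $0,\dots,n$, padded with zeros.

**Theorem 2 (Finite-record model).** *For every $n\ge0$,*
$$\mathcal M_n(G)=\sum_{V\in\mathbf V}\mathcal T_n(\mathrm{Rg}(V)).$$
*For two process graphs $G,G'$ with the same observed vertices, the following are equivalent:*

1. *every range of $G'$ is contained in a range of $G$;*
2. *$\mathcal M_n(G')\subseteq\mathcal M_n(G)$ for all $n$;*
3. *$\mathcal M_n(G')\subseteq\mathcal M_n(G)$ for some $n$.*

*Proof.* We first note that every $\mathcal K^\circ$-valued $S\in\mathcal W_1$ is matched on $G$ for every record length. To see this, apply Theorem 1 to a white noise $\mathbb X^0$ with small variances and to $\Delta=S-S^0$.

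A positive definite block Toeplitz matrix is the record covariance of a stable VAR process with positive definite spectral density [20]. By (1), each element of the right-hand side thus comes from a $\mathcal K^\circ$-valued spectral density, so it lies in $\mathcal M_n(G)$.

Conversely, let $S$ belong to an admissible process. By Lemma 1, equation (1) and Lemma 2 of Appendix B, we can write $S=\sum_VS_V$ with continuous functions $S_V(z)\in\mathrm{PD}(\mathrm{Rg}(V))$. We replace $S_V(z)$ by its average with $\overline{S_V(\bar z)}$, which makes its Fourier coefficients real. These coefficients give the required Toeplitz matrices.

Statement 1 implies $\mathcal K_{G'}\subseteq\mathcal K_G$, and hence $\mathcal K_{G'}^\circ\subseteq\mathcal K_G^\circ$ by (1). Lemma 1 and the first paragraph now give statement 2, which implies statement 3.

Finally, suppose that a range $A$ of $G'$ lies in no range of $G$. Under $G$, the matrix $C(0)$ is a sum of positive semidefinite matrices, each of which involves at most $|A|-1$ elements of $A$. The Cauchy–Schwarz inequality yields
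$$\mathbf 1_A^\top C(0)\mathbf 1_A\le(|A|-1)\sum_{W\in A}C_{W,W}(0).$$
White noise with covariance $\mathbf 1_A\mathbf 1_A^\top+\epsilon I\in\mathcal K_{G'}^\circ$ violates this for small $\epsilon$, so statement 3 fails. ∎

The last step is a semidefinite test in the sense of [8]. The new content is that these semidefinite constraints are the *only* constraints, even when all processes are observed.

Only maximal ranges matter in the sum, and they classify process graphs up to equality of their finite-record models. If one vertex is an ancestor of all observed vertices, then $G$ excludes no non-degenerate stationary Gaussian record at all.

**Corollary 1.** *Suppose that every range of $G'$ lies in a range of $G$, and fix an admissible process on $G'$. There is a $K$ with the following property. For every $n\geq1$, a test based on any number of independent $n$-records that has level $\alpha$ on the $K$-regular processes on $G$ of order at most $Kn$ has power at most $\alpha$ against the fixed process.*

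*Proof.* By the proof of Theorem 2 and Theorem 1(c), the record law of the fixed process belongs to the null hypothesis. ∎

**Remark 1.** Linear growth of the order cannot be improved in general. Two fully observed processes of order at most $n$ with the same $n$-record law have the same spectral density, by the Yule–Walker equations. Note also that the imitating process depends on $n$, so our results do not conflict with consistency at a fixed process.

The phenomenon does not need large coefficients. It occurs within the strictest class considered in [13, 14], namely $\|\Phi\|<1$.

**Proposition 1 (Weak coupling).** *For every $\epsilon>0$ there are $\delta,K>0$ with the following property. If $S\in\mathcal W_1$ is $\mathcal E$-valued and $\|S-I\|\le\delta$, then for every $n\ge1$ some $K$-regular process on $G$ of order at most $Kn$ satisfies $\Pi_nS^n=\Pi_nS$ and $\|\Phi^n\|<\epsilon$.*

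The proof is in Appendix C.

## 5. Reasoning about causal effects from finite records

*5.1. Effects that finite records determine.* We now allow inputs and assume that $G$ is known. Let $\Psi=(I-H)^{-1}_{\mathbf I,\mathbf O}$ be the matrix of responses to the inputs, with columns $\Psi_W$.

We write $\mathrm{Pa}(W)$ for the observed parents of $W$. We write $\ell(A)$ for the largest number of vertex-disjoint directed paths from $\mathbf I$ to $A$, where paths of length zero are allowed. A record *determines* a quantity if all admissible processes on $G$ with that record law give it the same value.

**Theorem 3 (Causal effects).** *Let $\mathbb X$ be admissible on $G$, and let $U\to W$ be a link between observed processes.*

1. *Let $\mathbb X^0$ be any admissible process on $G$ with the same $\Psi$ as $\mathbb X$. This is no restriction if $\mathbf I=\emptyset$. Then there is a $K$ such that, for every $n\ge1$, some $K$-regular process on $G$ of order at most $Kn$ has the $n$-record law of $\mathbb X$ and, up to lag $n$, the effect-filters of $\mathbb X^0$.*
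2. *If $\Psi_U$ is not in the $\mathbb R(z)$-span of $\{\Psi_V:V\in\mathrm{Pa}(W)\setminus\{U\}\}$, then there is a $d$ such that every $n$-record determines $\Lambda_{U,W}(k)$ for $k\le n-d$. Otherwise there is a lag $k$ such that no record, however long, determines $\Lambda_{U,W}(k)$.*
3. *Fix a time series graph with process graph $G$. For almost all admissible coefficients, the first case of part 2 occurs if and only if*
$$\ell(\mathrm{Pa}(W))>\ell(\mathrm{Pa}(W)\setminus\{U\}).$$

*Proof.* (1) Noise variances do not enter the effect-filters. So we may give the inputs of $\mathbb X^0$ the variances they have in $\mathbb X$, and make all its other variances small. The input terms in (2) then cancel in $\Delta=S-S^0$. Hence $\Delta$ is a small $\mathcal E$-valued perturbation of $S^{\mathrm{res}}$. By Lemma 1 and compactness it is $\mathcal K^\circ$-valued, and Theorem 1 applies.

(2) For $V\in\mathbf I$, column $V$ of $S$ equals $w_Vp_V$. So the $n$-record determines $\Psi$ modulo $z^{n+1}$. Moreover, $\Psi$ is the unique solution of $\Psi(I-H_{\mathbf O,\mathbf O})=I_{\mathbf I,\mathbf O}$. Column $W$ of this equation reads
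$$\Psi_W=\sum_{V\in\mathrm{Pa}(W)}\Psi_VH_{V,W}.\tag{3}$$

In the first case, choose a polynomial row vector $y$ with $y\Psi_V=0$ for the other parents and $y\Psi_U=z^dh$, where $h(0)\ne0$. By (3), the transfer function $H'$ of any process with the same record law satisfies $z^dhH'_{U,W}\equiv y\Psi_W$ modulo $z^{n+1}$. This fixes its coefficients up to lag $n-d$.

In the second case, there are polynomials $x_V$, $V\in\mathrm{Pa}(W)$, with $\sum_V\Psi_Vx_V=0$ and $x_U\neq0$. Add $\epsilon zx_V$ to each $H_{V,W}$. For small $\epsilon\ne0$ this gives an admissible process. It has the same $\Psi$ by (3), but a different $\Lambda_{U,W}$. Now apply part 1.

(3) We use the following known fact, see [6]. For a matrix $N$ supported on $D$ with $I-N$ invertible, the rank of $(I-N)^{-1}_{\mathbf I,A}$ is at most $\ell(A)$, with equality outside a proper algebraic subset. Taking $N=H(z)$ bounds the rank of $\Psi_{\mathbf I,A}$ over $\mathbb R(z)$ by $\ell(A)$. Taking $N=H(1)$ gives equality for almost all coefficients. ∎

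The path condition is the familiar one for networks driven by measured excitations [6]. Theorem 3 shows that the rest of the record adds nothing to it, although all noise terms are independent.

**Example 1.** If $G$ is acyclic and $\mathbf I=\emptyset$, then every record law is compatible with every real value of every $\Lambda_{U,W}(k)$. This includes the links that the front-door formula of [13] recovers from the spectral density.

In the fully observed graph with links $Z\to X\to Y$ and $Z\to Y$, the filter $\Lambda_{X,Y}$ is not determined even if $Z$ is an input. In the instrumental graph $X\to M\to Y$ with $M\leftarrow L\to Y$, both observed links are generically determined if $X$ is an input. So the self-edges that a process graph omits can matter decisively at its sources.

*5.2. Bounds from a noise floor.* A lower bound on the noise variances limits how much variation the remote past can explain. Theorem 1 shows that the resulting bound, which is of omitted-variable type [4], is sharp.

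**Proposition 2.** *Let $G$ be acyclic with $\mathbf L=\mathbf I=\emptyset$, and consider only admissible processes without contemporaneous links. Let $U\to W$ be a link with $\mathrm{Pa}(U)\subseteq\mathrm{Pa}(W)$. Let $\mathbb X$ have order $p<n$ and noise variances $w_V>\underline w_V>0$.*

*Consider the processes on $G$ that have the same $n$-record law as $\mathbb X$ and noise variances at least $\underline w$. The closure of the set of their lag-one effects of $U$ on $W$ is the interval with endpoints*
$$\Lambda_{U,W}(1)\pm\sqrt{(w_W-\underline w_W)\,(1/\underline w_U-1/w_U)}.$$

The proof is in Appendix D. The interval does not shrink as $n$ grows.

## 6. Summary and outlook

*6.1. Summary.* On a finite record, forgetting the lags amounts to admitting an arbitrary latent confounder on each range. What can still be tested about a process graph is which observed processes have a common ancestor. What can still be determined about its links is what white-noise inputs reveal. Further finite-sample guarantees need an additional assumption, for example on the lags or on the noise variances. Corollary 1 shows that bounds on coefficient sums and spectra, once they are large enough, are no substitute.

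*6.2. Outlook.*

*Partial knowledge of the lags.* One may know lag bounds for some links and not for others. The imitated confounding is then limited by the coherence of the processes at which the unbounded links start. We do not have an exact description of this case.

*Sharp constants.* Our constant $K$ depends on the process to be imitated and is not explicit. It would be useful to know the exact finite-record model for a given $K$. The same question is open for the class $\|\Phi\|<1$ beyond the neighbourhood covered by Proposition 1.

## References

[1] G. Allaire. Homogenization and two-scale convergence. *SIAM J. Math. Anal.* 23, 1992.

[2] E. Avventi, A. Lindquist, B. Wahlberg. ARMA identification of graphical models. *IEEE Trans. Automat. Control* 58, 2013.

[3] J. Bodik, O. C. Pasche. Granger causality in extremes. arXiv:2407.09632.

[4] C. Cinelli, C. Hazlett. Making sense of sensitivity: extending omitted variable bias. *J. R. Stat. Soc. B* 82, 2020.

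[5] A. Gerhardus. Characterization of causal ancestral graphs for time series with latent confounders. arXiv:2112.08417.

[6] J. M. Hendrickx, M. Gevers, A. S. Bazanella. Identifiability of dynamical networks with partial node measurements. *IEEE Trans. Automat. Control* 64, 2019.

[7] T. Hochsprung, J. Runge, A. Gerhardus. Using time structure to estimate causal effects. arXiv:2504.11076.

[8] A. Kela, K. von Prillwitz, J. Åberg, R. Chaves, D. Gross. Semidefinite tests for latent causal structures. arXiv:1701.00652.

[9] B. Liu. Identifiability of VAR(1) model in a stationary setting. Preprint, 2025.

[10] A. R. Lundborg, R. D. Shah, J. Peters. Conditional independence testing in Hilbert spaces with applications to functional data analysis. *J. R. Stat. Soc. B* 84, 2022.

[11] B. M. Pötscher. Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* 70, 2002.

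[12] C. O. Recke, S. Lumpp, N. Kushnerchuk, J. Oldekop, J. Li, J. I. Coons, E. Robeva. Identifiability in graphical discrete Lyapunov models. arXiv:2601.21818.

[13] N.-D. Reiter, A. Gerhardus, J. Wahl, J. Runge. Causal inference on process graphs, part I: the structural equation process representation. arXiv:2305.11561.

[14] N.-D. Reiter, J. Wahl, A. Gerhardus, J. Runge. Causal inference on process graphs, part II: causal structure and effect identification. arXiv:2406.17422.

[15] N.-D. Reiter, J. Wahl, G. C. Hegerl, J. Runge. Asymptotic uncertainty in the estimation of frequency domain causal effects for linear processes. arXiv:2406.18191.

[16] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[17] R. D. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 2020.

[18] C. A. Sims. The role of approximate prior restrictions in distributed lag estimation. *J. Amer. Statist. Assoc.* 67, 1972.

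[19] B. Steudel, N. Ay. Information-theoretic inference of common ancestors. *Entropy* 17, 2015.

[20] P. Whittle. On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika* 50, 1963.

## Appendix A. Processes with two time scales

For a function $u(z,\zeta)$ on $\mathbb T^2$, let $\langle u\rangle(z)$ be its mean over $\zeta$. Fix an admissible process $\mathbb X^0$. A *two-scale transfer function* is a function
$$H(z,\zeta)=f(\zeta)H^0(z)+F(\zeta)$$
with spectral radius less than one on $\mathbb T^2$. Here $f$ is a real polynomial with $f(0)=1$, and $F$ is a real matrix polynomial supported on $D$ with $F(0)=0$.

Define $p_V$ from $H$ as in (2), and put
$$q_V=Jp_V,\qquad Q_V=q_Vq_V^*,\qquad S^H=\Big\langle\sum_V\Omega_V^0\,p_Vp_V^*\Big\rangle .$$
Then $Q_V$ takes its values in $\mathrm{PSD}(\mathrm{Rg}(V))$, and $q_V=p_V$ for $V\notin\mathbf I$.

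By the maximum principle argument of Section 3.3, $p_V$ is holomorphic in $\zeta$ on the closed disc. Hence $\langle p_V\rangle=p_V^0$, so $S^H$ and $S^0$ have the same input columns $w_V^0p_V^0$. Both vanish at pairs of non-inputs that share no range. Therefore
$$S^H-S^0\ \text{ is }\mathcal E\text{-valued}.\tag{4}$$

**Lemma A.** *Let $H$ be a two-scale transfer function such that, for each $z$, the matrices $Q_V(z,\zeta)$ with $V\in\mathbf V$ and $\zeta\in\mathbb T$ span $\mathcal E$. Let $\lambda_V\in\mathcal W_2$ be strictly positive, and put $\bar S=S^H+\langle\sum_V\lambda_VQ_V\rangle$.*

*Then there are $\delta,K>0$ with the following property. If $S-\bar S\in\mathcal W_1$ is $\mathcal E$-valued and has norm at most $\delta$, then for every $n\geq1$ some admissible process satisfies $\Pi_nS^n=\Pi_nS$ as well as (b) and (c) of Theorem 1.*

*If $\mathbf I=\emptyset$, $H^0=0$ and all $\Omega^0_V+\lambda_V$ are constant, then for any given $\epsilon>0$ one can choose $\delta,K$ so that also $\|\Phi^n\|\le\|F\|+\epsilon$.*

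*Proof.* **Step 1: a right inverse.** Put
$$\psi_V(g)=1/g-\Omega_V^0\quad(V\notin\mathbf I),\qquad \psi_V(g)=w_V^0g^2\quad(V\in\mathbf I).$$
Let $g_V\in\mathcal W_2$ be the positive solution of $\psi_V(g_V)=\lambda_V$. The derivative $d_V=\psi_V'(g_V)$ is real-valued and vanishes nowhere. For small $h\in\mathcal W_2$,
$$\psi_V(g_V+h)=\lambda_V+d_Vh+O(\|h\|^2).\tag{5}$$

For each $z$, consider the linear map $\Gamma_zZ=\langle\sum_Vd_V^2\,\mathrm{tr}(ZQ_V)Q_V\rangle$ on $\mathcal E$. It is self-adjoint, and it is positive definite by the spanning assumption. In the basis of matrix units, its complexification is a matrix over $\mathcal W_1$, and hence so is its inverse. Thus $B_V=d_V\Gamma_z^{-1}Q_V$ is a Hermitian-valued element of $\mathcal W_2$, and
$$\Big\langle\sum_Vd_V\,\mathrm{tr}(ZB_V)\,Q_V\Big\rangle=Z\qquad\text{for all }Z\in\mathcal E.\tag{6}$$

**Step 2: a family of SVAR processes.** We will choose first a small $r>0$ and then a large integer $m$. Let $n\ge m$. Let $\mathcal B$ be the set of $\mathcal E$-valued $Z\in\mathcal W_1$ with $\Pi_nZ=Z$ and $\|Z\|\le r$. It is a closed ball in a finite-dimensional space.

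Let $\tilde g_V$ and $\tilde B_V$ be the truncations of $g_V$ and $B_V$ to exponents of modulus at most $m$ in both variables. For $Z\in\mathcal B$ put
$$g_V^Z=\tilde g_V+\mathrm{tr}(Z\tilde B_V),\qquad \tilde H=f\,\Pi_nH^0+F .$$
Let $\tilde p_V,\tilde q_V,\tilde Q_V$ belong to $\tilde H$. The trigonometric polynomial $g_V^Z$ is real-valued and has degree at most $2n$ in $z$ and $m$ in $\zeta$. For small $r$ and large $m$, both $g_V^Z$ and $\psi_V(g_V^Z)$ are positive, and $\tilde H$ has spectral radius less than one.

Let $\sigma:\mathcal W_2\to\mathcal W_1$ be the substitution $\zeta=z^{4n}$. It is an algebra homomorphism of norm one. We define a process as follows.

- For $V\notin\mathbf I$, the Fejér–Riesz theorem gives $\sigma g_V^Z=|a_V|^2/w_V$. Here $a_V$ is a real polynomial with $a_V(0)=1$ and no zeros in the closed disc.
- For $V\in\mathbf I$, put $a_V=1$ and $w_V=w_V^0$.
- The transfer function is $\sigma\tilde H$, with the row of each input $V$ multiplied by $\sigma(1+\zeta^{m+1}g_V^Z)$.

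All exponents in $\sigma(\zeta^{m+1}g_V^Z)$ are at least $2n$. So the transfer function is a polynomial that agrees with $H^0$ up to degree $n$. Multiplying its column $W$ by $a_W$ gives the SVAR coefficients of the links into $W$.

Inputs have no parents, so rescaling their rows does not change the spectral radius. The contemporaneous coefficients are those of $\mathbb X^0$. The process is therefore admissible, and its order is at most a constant times $n$.

**Step 3: matching the record.** Rescaling the row of an input $V$ replaces $\tilde p_V$ by $\tilde p_V+\zeta^{m+1}g_V^Z\tilde q_V$ and changes no other $\tilde p_{V'}$. By (2), the spectral density is $\sigma T(Z)$, where
$$T(Z)=\sum_V\Big(\Omega_V^0\tilde p_V\tilde p_V^*+\psi_V(g_V^Z)\tilde Q_V\Big)+\sum_{V\in\mathbf I}w_V^0g_V^Z\Big(\zeta^{m+1}\tilde q_V\tilde p_V^*+\zeta^{-m-1}\tilde p_V\tilde q_V^*\Big).$$

Below, $o(1)$ denotes a term whose norm tends to zero as $m\to\infty$, uniformly in $n\ge m$ and $Z\in\mathcal B$. The constant in $O(r^2)$ does not depend on $m$, $n$ or $Z$.

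Removing all tildes, including those in $g_V^Z$, changes $T(Z)$ by $o(1)$. We then apply (5). Up to $O(r^2)+o(1)$, each entry of $T(Z)$ becomes a sum of a fixed number of terms $\zeta^eu\,y$. Here $u=\sum u_{kl}z^k\zeta^l\in\mathcal W_2$ is fixed, $y$ is $1$ or an entry of $Z$, and $e\in\{0,\pm(m+1)\}$.

If $l+e\ne0$ and $|k|,|k'|\le n$, then $|k+k'+4n(l+e)|>n$. Consequently
$$\big\|\Pi_n\sigma(\zeta^eu\,y)-\Pi_n(\langle\zeta^eu\rangle y)\big\|\le\|y\|\sum_{|k|>n}\sum_l|u_{kl}|=o(1).$$
For $e\ne0$ we also have $\|\langle\zeta^eu\rangle\|=\sum_k|u_{k,-e}|=o(1)$. Together with (6), this gives
$$\Pi_n\sigma T(Z)=\Pi_n\bar S+Z+O(r^2)+o(1).\tag{7}$$

The difference $\Pi_n(\sigma T(Z)-S^0)$ is $\mathcal E$-valued. Indeed, the input columns agree because the transfer functions agree up to degree $n$, and both terms vanish at pairs of non-inputs that share no range. By (4), $\Pi_n(\sigma T(Z)-S)$ is $\mathcal E$-valued too.

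Choose $r$ and then $m$ so that each of the two error terms in (7) has norm at most $r/3$, and put $\delta=r/3$. The continuous map
$$Z\mapsto Z-\Pi_n(\sigma T(Z)-S)$$
then sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and at this point $\Pi_n\sigma T(Z)=\Pi_nS$.

**Step 4: the bounds.** Let $V\notin\mathbf I$. The mean of $\log\Omega_V$ over $\mathbb T$ is $\log w_V$. Since $\Omega_V=\Omega_V^0+\sigma\psi_V(g_V^Z)>\Omega_V^0$, we get $w_V\ge w_V^0$. This completes (b).

Write $\log\sigma g_V^Z=\sum_kc_kz^k$. Its norm is bounded independently of $n$, because $g_V^Z$ is close to $g_V$ in $\mathcal W_2$. We have $w_V=e^{-c_0}$ and $a_V=\exp\sum_{k\ge1}c_kz^k$. Hence $w_V^{\pm1}$ and $\|a_V^{\pm1}\|$ are uniformly bounded.

The norms of $\sigma\tilde H$, of $\sigma(I-\tilde H)^{-1}$ and of the row multipliers are uniformly bounded as well. The factorisation $I-\Phi=(I-H)\,\mathrm{diag}(a)$ now gives (c). For $n<m$ we use the process constructed for $n=m$ and enlarge $K$.

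Under the last set of assumptions, $g_V$ is constant. Then $\|a_V-1\|=O(r)$, and a small enough $r$ gives $\|\Phi^n\|\le\|F\|+\epsilon$. ∎

## Appendix B. Proof of Theorem 1: imitation of confounding

**Lemma 2.** *Let $L_z:\mathcal X\to\mathcal E$, $z\in\mathbb T$, be surjective linear maps on a Euclidean space $\mathcal X$, and let $\mathcal O\subseteq\mathcal X$ be open and convex. Suppose that $\Delta(z)\in L_z\mathcal O$ for all $z$, and that $L$ and $\Delta$ have absolutely convergent Fourier series. Then $\Delta(z)=L_zx(z)$ for some $\mathcal O$-valued function $x$ with an absolutely convergent Fourier series.*

*Proof.* The map $\pi_z(x)=x+L_z^\top(L_zL_z^\top)^{-1}(\Delta(z)-L_zx)$ projects orthogonally onto the solutions at $z$. A solution $x_0\in\mathcal O$ at $z_0$ yields the continuous solution $\pi_z(x_0)\in\mathcal O$ for $z$ near $z_0$. By convexity, a partition of unity joins these local solutions into a global one. Approximate it uniformly by a trigonometric polynomial and apply $\pi_z$. The result stays in $\mathcal O$ if the approximation is close enough, and its Fourier series converges absolutely by Wiener's lemma. ∎

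*Proof of Theorem 1.* It suffices to construct $H$ and $\lambda$ as in Lemma A with $\bar S=S^0+\Delta$.

**Step 1: finitely many directions.** Fix $V$ and a directed spanning tree of its descendants, rooted at $V$. Let $u$ be a complex vector with $u_V=1$ whose support is exactly the set of these descendants. Put $N_{W,W'}=u_{W'}/u_W$ on the links of the tree and zero elsewhere. Then $N$ is nilpotent, and row $V$ of $(I-N)^{-1}$ is $u$.

Write $Q_V(N)$ for the matrix $Q_V$ computed from $N$. As $u$ varies, the positive multiples of $Q_V(N)$ are dense among the rank-one elements of $\mathrm{PSD}(\mathrm{Rg}(V))$. The convex cone generated by all these matrices is thus dense in $\mathcal K$, so it contains $\mathcal K^\circ$.

Each point of $\mathcal K^\circ$ is interior to a simplex in $\mathcal K^\circ$, and hence to a cone generated by finitely many $Q_V(N)$. By compactness, there are pairs $(V_j,N_j)$, $1\le j\le s$, such that every $\Delta(z)$ is interior to the cone generated by the matrices $P_j=Q_{V_j}(N_j)$.

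By separation, this property is equivalent to
$$\max\{\mathrm{tr}(Z\Delta(z)),-\mathrm{tr}(ZP_1),\dots,-\mathrm{tr}(ZP_s)\}>0$$
for all $z\in\mathbb T$ and all unit vectors $Z\in\mathcal E$. By compactness again, there is a $\gamma>0$ such that the property persists when $\Delta(z)$ and the $P_j$ are moved within $\mathcal E$ by at most $\gamma$.

**Step 2: the transfer function.** Let $\mathcal C$ be the compact set of all matrices $tH^0(z)$, $tN_j$ and $t\overline{N_j}$ with $|t|\le1$ and $z\in\mathbb T$. All of them have spectral radius less than one. Choose $\epsilon>0$ so that the same holds on the closed $\epsilon$-neighbourhood $\mathcal C_\epsilon$. On this neighbourhood $(I-N)^{-1}$ is bounded.

Put $\nu=2s+1$ and $\zeta_j=e^{2\pi ij/\nu}$, so that the $2s$ points $\zeta_j^{\pm1}$ are distinct. For $0<\tau<1$, choose $l$ with $\tau^l\le1-\tau$ and put
$$f_\tau(\zeta)=(1-\zeta^\nu)\,\frac{1-(\tau\zeta^\nu)^l}{1-\tau\zeta^\nu}.$$
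This polynomial equals $1$ at the origin and vanishes at the $\nu$-th roots of unity. On $\mathbb T$ it satisfies $|f_\tau|\le2(2-\tau)/(1+\tau)$. As $\tau\to1$, this bound tends to $1$, and $f_\tau\to1$ at every point of $\mathbb T$ other than those roots.

Next, let $\beta_k(x)=x\big(\tfrac{1+x}{2}\big)^k$ and
$$F_k(\zeta)=\sum_{j=1}^s\Big(\beta_k(\zeta/\zeta_j)N_j+\beta_k(\zeta\zeta_j)\overline{N_j}\Big).$$
This polynomial has real coefficients and vanishes at the origin. On $\mathbb T$ we have $|\beta_k|\le1=\beta_k(1)$, and $\beta_k\to0$ uniformly away from $1$. We set $H=f_\tau H^0+F_k$.

Take $\tau$ so close to $1$ that $f_\tau H^0$ stays within $\epsilon/2$ of $\mathcal C$. Choose arcs with disjoint closures around the points $\zeta_j^{\pm1}$ on which $f_\tau H^0$ has norm at most $\epsilon/2$. For large $k$, the matrix $F_k$ has norm at most $\epsilon/2$ off these arcs and lies within $\epsilon/2$ of $\mathcal C$ on them. Hence $H$ takes its values in $\mathcal C_\epsilon$ and is a two-scale transfer function.

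As $k\to\infty$, we have $H(z,\zeta_j)=F_k(\zeta_j)\to N_j$. By bounded convergence, $S^H\to S^0$ uniformly in $z$ when first $k\to\infty$ and then $\tau\to1$. We can therefore fix $\tau$ and $k$ such that, for all $z$, the matrix $S^H(z)$ is within $\gamma/2$ of $S^0(z)$, and $Q_{V_j}(z,\zeta_j)$ is within $\gamma/2$ of $P_j$.

**Step 3: the power.** Let $\kappa_j(\zeta)\ge0$ be a Fejér kernel centred at $\zeta_j$. If its degree is high enough, then $P_j'(z)=\langle\kappa_jQ_{V_j}\rangle$ is within $\gamma$ of $P_j$ for all $z$. For small $\theta>0$, the function
$$\Delta'=S^0+\Delta-S^H-\theta\Big\langle\sum_VQ_V\Big\rangle$$
is within $\gamma$ of $\Delta$, and it is $\mathcal E$-valued by (4).

By Step 1, $\Delta'(z)$ is interior to the cone generated by the $P_j'(z)$. So these matrices span $\mathcal E$, which gives the spanning assumption of Lemma A. Moreover, $\Delta'(z)$ is a combination of them with strictly positive coefficients. Lemma 2 provides positive functions $x_j$ with absolutely convergent Fourier series such that $\sum_jx_jP_j'=\Delta'$. Put
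$$\lambda_V(z,\zeta)=\theta+\sum_{j:V_j=V}x_j(z)\kappa_j(\zeta).$$
Then $S^H+\langle\sum_V\lambda_VQ_V\rangle=S^0+\Delta$.

All functions in this identity other than the $\lambda_V$ have real Fourier coefficients. It therefore remains true if we replace $\lambda_V(z,\zeta)$ by its average with $\lambda_V(\bar z,\bar\zeta)$. After this replacement $\lambda_V\in\mathcal W_2$, and Lemma A with $S=\bar S$ proves the theorem. ∎

## Appendix C. Proof of Proposition 1: weak coupling

Assign distinct powers of two $c_V$ to the vertices and take $\nu>2\max_Vc_V$. The differences $c_W-c_{W'}$ with $W\ne W'$ are then distinct and non-zero modulo $\nu$. Let $H^0=0$ and $f=1$. For a small $t>0$, put $F_{V,W}=t\zeta^{\nu+c_W-c_V}$ on every link.

Entry $W$ of $p_V$ is $\zeta^{c_W-c_V}$ times a power series in $\zeta^\nu$ with non-negative coefficients. This series is non-zero exactly when $W\in\mathrm{Rg}(V)$. Hence entry $(W,W')$ of $Q_V$ contains only exponents congruent to $c_W-c_{W'}$ modulo $\nu$.

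In particular, $\langle Q_V\rangle$ is diagonal. As $t\to0$, it tends to the $V$-th diagonal matrix unit if $V$ is observed, and to zero otherwise. So for small $t$ these matrices span the diagonal matrices, and $\sum_V\omega_V\langle Q_V\rangle=I$ for some constants $\omega_V>0$.

Suppose that $Z\in\mathcal E$ satisfies $\mathrm{tr}(ZQ_V(\zeta))=0$ for all $V$ and $\zeta$. Separating the residue classes of the exponents shows that $Z$ is diagonal. Averaging over $\zeta$ then shows that $Z=0$. Thus the $Q_V(\zeta)$ span $\mathcal E$.

Take $\Omega_V^0=\lambda_V=\omega_V/2$, so that $\bar S=I$, and take $t$ so small that $\|F\|<\epsilon/2$. Lemma A, with $\epsilon/2$ in its last assertion, gives the claim. ∎

## Appendix D. Proof of Proposition 2: the sharp interval

Let $R=(I-\Phi)^\top$ belong to $\mathbb X$. Applying this filter to the data gives residuals $e_U(n-1)$ and $e_W(n)$. Since $n>p$, both are functions of the record. So their covariance matrix is $\mathrm{diag}(w_U,w_W)$ under every process $\mathbb X'$ with the same record law.

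Put $b=\Lambda'_{U,W}(1)-\Lambda_{U,W}(1)$. Under $\mathbb X'$, the noise term $\eta'_U(n-1)$ enters this pair of residuals with coefficients $(1,b)$, and $\eta_W'(n)$ enters with coefficients $(0,1)$. Subtracting these two contributions leaves a covariance matrix, so
$$\begin{pmatrix}w_U-w_U'&-bw_U'\\-bw_U'&w_W-w_W'-b^2w_U'\end{pmatrix}\succeq0.\tag{8}$$
The determinant condition reads $b^2\le(w_W-w_W')(1/w_U'-1/w_U)$. Both factors are non-negative and decreasing in $w'$. This gives the stated bound.

Conversely, let $|b|$ be strictly smaller than the stated radius. Let $E$ be the matrix unit at position $(W,U)$. Define $\mathbb X^0$ by $R^0=(I-bzE)R$ and the noise variances $\underline w$. Since $G$ is acyclic and $\mathrm{Pa}(U)\subseteq\mathrm{Pa}(W)$, this is an admissible process on $G$ without contemporaneous links. It satisfies $\Lambda^0_{U,W}(1)=\Lambda_{U,W}(1)+b$, and
$$S-S^0=R^{-1}\Big(\mathrm{diag}(w)-(I+bzE)\,\mathrm{diag}(\underline w)\,(I+bzE)^*\Big)(R^{-1})^*.$$

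The middle matrix is diagonal and positive outside its $\{U,W\}$ block. That block is unitarily equivalent to the matrix in (8) with $w'=\underline w$, so it is positive definite. For small $\epsilon>0$, the middle matrix is therefore the sum of $\epsilon\,\mathrm{diag}(w)$, a non-negative diagonal matrix and an element of $\mathrm{PSD}(\{U,W\})$.

Column $V$ of $R^{-1}$ is supported on $\mathrm{Rg}(V)$, and $\mathrm{Rg}(W)\subseteq\mathrm{Rg}(U)$. Hence $S(z)-S^0(z)\in\epsilon S(z)+\mathcal K$, which is contained in $\mathcal K^\circ$ by Lemma 1. Theorem 1 with $\Delta=S-S^0$ now gives a process with the record law of $\mathbb X$. It has no contemporaneous links, its noise variances are at least $\underline w$, and its lag-one effect is $\Lambda_{U,W}(1)+b$. ∎
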